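# Integral Relaxations of Bounded Degree Spanning Trees Are Hard for Every Constant Degree Violation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Singh and Lau showed how to find a spanning tree of maximum degree $B+1$ that costs no more than the cheapest spanning tree of maximum degree $B$. We show that, for fixed $B\ge3$, this guarantee cannot be obtained by optimizing exactly over a relaxed family of trees, even if $B+1$ is replaced by any larger constant.

Fix $k\ge 3$. Let $R$ be any family of spanning trees of $K_n$ that contains all trees of maximum degree at most three and only trees of maximum degree at most $k$. We prove that the convex hull of $R$ has linear and semidefinite extension complexity $2^{n^{\Omega_k(1)}}$. Thus the polynomial size of the Singh–Lau relaxation depends on its having fractional vertices.

Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we also prove that for fixed $B\ge3$ no deterministic polynomial time algorithm with a finite cost ratio and constant degree violation is weakly monotone in the cost vector. The main technique is a saturation argument that finds a hardness gadget inside an arbitrary family of bounded degree trees.

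**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Discrete Mathematics]: Graph Theory.

## 1. INTRODUCTION

In the MINIMUM BOUNDED DEGREE SPANNING TREE problem (MBDST) we seek a cheapest spanning tree that obeys given degree bounds. For our lower bounds it is enough to consider the complete graph $K_n$ and a uniform bound $B$. Let $\mathcal T(n,B)$ be the set of spanning trees of $K_n$ with maximum degree at most $B$. For a family $R$ of trees, let $P(R)$ be the convex hull of the characteristic vectors $\chi_T$, $T\in R$.

Singh and Lau [18] proved that, for every cost function, one can efficiently find a tree in $\mathcal T(n,B+1)$ whose cost is at most the optimum over

$$Q_B=\{x\in P(\mathcal T(n,n-1)) : x(\delta(v))\le B\text{ for all }v\}.$$

In polyhedral terms,

$$P(\mathcal T(n,B))\subseteq Q_B\subseteq P(\mathcal T(n,B+1)).\tag{1}$$

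The polytope $Q_B$ has an extended formulation of size $O(n^3)$ [15]. The algorithm of [18] grows out of an integrality proof for the spanning tree polytope, and it only ever selects edges of value one. This suggests looking for an integral polytope that explains the result.

**QUESTION 1.1.** *Can $Q_B$ in (1) be replaced by a tractable integral polytope, possibly after increasing $B+1$ to a larger constant?*

For degree constraints alone the answer is yes. Order the vertices, and take all graphs in which each vertex has at most $B$ earlier and at most $B$ later neighbors. This family contains every graph of maximum degree $B$, its members have degree at most $2B$, and its convex hull is a bipartite $b$-matching polytope.

For spanning trees we answer the question negatively for every fixed $B\ge3$. Call $R$ a *$k$-range* if

$$\mathcal T(n,3)\subseteq R\subseteq\mathcal T(n,k).$$

Nothing else is assumed. In particular, $R$ may depend on the vertex labels and may impose arbitrary global conditions. For $B\ge3$, every integral polytope between $P(\mathcal T(n,B))$ and $P(\mathcal T(n,k))$ equals $P(R)$ for some $k$-range $R$.

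**THEOREM 1.2.** *For every $k\ge3$ there is $\delta>0$ such that, for all large $n$ and every $k$-range $R$, every linear or semidefinite extended formulation of $P(R)$ has size at least $2^{n^\delta}$.*

The proof gives more. For every 3-CNF formula whose size is at most a small power of $n$, some face of $P(R)$ projects onto the convex hull of its satisfying assignments.

The lower bound extends from polytopes to algorithms. An algorithm that returns the tree $T(c)$ on costs $c$ is *weakly monotone* if

$$(c-c')\cdot(\chi_{T(c)}-\chi_{T(c')})\le0\qquad\text{for all }c,c'.\tag{2}$$

Exact minimization over a fixed family has this property, even if a fixed penalty is attached to each tree. Condition (2) is also necessary for truthfully buying a tree from a supplier who owns the edges [4].

**THEOREM 1.3.** *Fix $k\ge B\ge3$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is no deterministic, weakly monotone, polynomial time algorithm that, given nonnegative integer costs on $K_n$, returns a tree in $\mathcal T(n,k)$ whose cost is within a finite factor $\alpha(n)$ of the optimum over $\mathcal T(n,B)$. In particular, no sequence of $k$-ranges admits polynomial time linear optimization.*

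Neither integrality nor determinism can be dropped. For Theorem 1.2 this is shown by (1). For Theorem 1.3, optimal solutions over $Q_B$ satisfy (2). The decomposition method of Lavi and Swamy [13] turns them into a randomized algorithm with violation one that satisfies (2) in expectation.

### 1.1 Techniques

Lower bounds for approximate formulations, such as those of [5], apply to every polytope lying between two given ones. By (1), no such argument can prove Theorem 1.2. An ordinary hardness reduction also fails, because it needs to know which trees are feasible. A range may permit exactly the degree violations that break any gadget chosen in advance.

We therefore let the range determine the gadget. We attach edges at four vertices, one vertex after another, until the range permits no more. The degree bound makes this process stop, and the four vertices then act as exact capacity constraints. Ramsey's theorem lets one piece of the tree play two different roles. Together with acyclicity, this produces a Boolean switch.

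It remains to use polynomially many gadgets at once. The range may allow a few extra edges anywhere, and it may forbid combinations of pieces that are individually allowed. We handle both difficulties by fixing a suitable set of edges in advance. After that, almost every small configuration is either impossible or belongs to a collection from which many random members can be added simultaneously. We prove this using the container theorem of Campos and Samotij [6]. We then place the gadgets at random and use the theorem of Park and Pham [17] to keep all satisfying assignments feasible.

### 1.2 Related Work

Fürer and Raghavachari [11] achieved violation one without costs. Goemans [12] achieved violation two at optimal cost. His algorithm does optimize over an integral polytope, that of a matroid intersection, but it chooses the matroid after seeing the costs. Theorem 1.3 shows that some such dependence is necessary.

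Work following [18] treats matroidal degree constraints [19], concentration [1], and faster algorithms without costs [3]. Larger additive violations are known to be necessary when bounds are placed on general edge sets [2]. For vertex degrees, the classical NP-hardness and the extension complexity bounds for the traveling salesman polytope [9, 14] concern exact bounds. We know of no published lower bound that covers all $k$-ranges for any $k\ge4$.

Closest in spirit are the lower bounds for maximal-in-range mechanisms of Papadimitriou, Schapira and Singer [16] and Daniely, Schapira and Shahaf [8]. They find a shattered structure inside an unknown range and supply it as advice, and we follow that plan. Their hardness comes from the valuations. Our costs are linear, so the hardness must come from constraints discovered in the range itself.

Exhibiting a face that projects onto the satisfying assignments of a formula follows [9]. Our embedding lemma is a form of dependent random choice (compare [7]). Its combination with a threshold theorem follows the use of spread measures in [10].

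### 1.3 Organization

Section 2 defines gadgets and shows how they encode a formula. Section 3 finds a gadget in every sufficiently large local family. Section 4 passes from local families to ranges and proves Theorem 1.2. Section 5 proves Theorem 1.3.

## 2. A REDUCTION FROM A GADGET

We group vertices into *blocks*. Block $i$ consists of an *anchor* $a_i$ and $s$ *ports* $(i,0),\dots,(i,s-1)$. In $K_n$ we fix $N=\lfloor n/(s+1)\rfloor$ disjoint blocks. The *frame* $F$ consists of the path $a_1a_2\cdots a_N$ and, for each block, the path through its ports in order.

A *link* is an edge between different blocks, and a *pattern* is a finite set of links. A pattern is *tame* if it is a matching and stays acyclic when all anchors are identified and the ports of each block are identified.

If $Y$ is tame, then $F\cup Y$ is a forest of maximum degree at most three. By repeatedly joining two components at vertices of degree at most one, it extends to a member of $\mathcal T(n,3)$.

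**DEFINITION 2.1.** Let $\mathcal C$ be a family of patterns that is closed under taking subsets. A *gadget* in $\mathcal C$ has five pairwise disjoint finite sets of blocks $A,A',Z_0,Z_1,C$, called *parts*. Each part carries a pattern of *fixed links* on its own blocks, which we denote by the same letter. There are distinguished blocks $t\in A'$, $t'\in C$ and $u_i\ne b_i$ in $Z_i$, and links $e_i,e_i',f_i,f_i',g_i$ for $i=0,1$. They satisfy the following conditions.

**(G1)** The link $e_i$ joins an anchor of $A$ to a port of $u_i$. The link $e_i'$ joins a port of $t$ to a port of $b_i$, and a fixed link of $A'$ joins a port of $t$ to an anchor. The distinct links $f_i,f_i'$ both join a port of $u_i$ to a port of $b_i$. The link $g_i$ joins a port of $b_i$ to a port of $t'$.

**(G2)** The following patterns belong to $\mathcal C$:
$$A\cup Z_i\cup C\cup\{e_i,f_i,g_i\},\qquad A'\cup Z_i\cup\{e_i',f_i'\}.$$

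**(G3)** The following patterns do not belong to $\mathcal C$:

1. $A\cup Z_0\cup Z_1\cup\{e_0,e_1\}$;
2. $A'\cup Z_0\cup Z_1\cup\{e_0',e_1'\}$;
3. $A'\cup Z_i\cup\{e_i',f_i\}$;
4. $A'\cup Z_i\cup C\cup\{e_i',f_i',g_i\}$.

A *formula* means a CNF formula with one to three literals per clause, in which every variable occurs. Its *size* $m\ge2$ is the number of literal occurrences. Given a gadget and a formula $\varphi$, Figure 1 builds a structure $H_\varphi$.

> **Construction of $H_\varphi$**
>
> 1. For a variable $x$ with $d$ occurrences, arrange $2d$ *switches* $z_1,\dots,z_{2d}$ in a cycle. Switch $z_h$ is a copy of $Z_{h\bmod 2}$, together with its links $f,f'$.
> 2. Between $z_{2h-1}$ and $z_{2h}$ put a copy of $A$, joined to both by their $e$-links. Between $z_{2h}$ and $z_{2h+1}$ put a copy of $A'$, joined to both by their $e'$-links. Indices are cyclic. These copies are called *arms*.
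> 3. For each clause take a copy of $C$. For the $h$-th occurrence of $x$, join the copy for its clause by a $g$-link to $z_{2h-1}$ if the occurrence is positive, and to $z_{2h}$ otherwise.

**Figure 1: The reduction**

There are $2m$ switches and $2m$ arms. A *conflict* is the copy of a pattern from (G3) formed by an arm, its adjacent switch or switches and, in case 4, the adjacent clause part.

A satisfying assignment gives a *tiling* as follows. Turn on the odd switches of each true variable and the even switches of each false variable. Turn off all other switches. Let each clause select one adjacent switch that is on. Each switch then yields one *tile*:

- An off switch yields its copy of $A'\cup Z_i\cup\{e_i',f_i'\}$.
- A selected on switch yields its copy of $A\cup Z_i\cup C\cup\{e_i,f_i,g_i\}$.
- Any other on switch yields its copy of $A\cup Z_i\cup\{e_i,f_i\}$.

Every part of $H_\varphi$ lies in exactly one of these $2m$ tiles, and every tile is a copy of a member of $\mathcal C$. At most $6m$ different tiles occur over all tilings.

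Suppose the blocks of $H_\varphi$ are mapped injectively to blocks of $K_n$. Let $e_x$ be the $e$-link of the first switch of $x$. The *assignment of a tree $T$* makes $x$ true exactly when $e_x\in T$.

**LEMMA 2.2.** *For every edge set $E^*$ there are integer edge weights $0\le\omega_e\le2n^3$ and an integer $\tau$ such that every spanning tree $T$ has $\omega(T)\le\tau$, and the following hold.*

*(a) If $\omega(T)=\tau$, then $T\supseteq F\cup E^*$. If in addition $T$ contains no conflict, then its assignment satisfies $\varphi$.*

*(b) If $T$ contains $F\cup E^*$ and a tiling for a satisfying assignment, then $\omega(T)=\tau$ and this is the assignment of $T$.*

**PROOF.** Let $E_0$ consist of $F$, $E^*$ and all fixed links. Let $E_1$ consist of the $f$- and $f'$-links, $E_2$ of the $e$- and $e'$-links, and $E_3$ of the $g$-links. Put
$$\omega=n^3\chi_{E_0}+n^2\chi_{E_1}+n\chi_{E_2}+\chi_{E_3},\qquad \tau=n^3|E_0|+2mn^2+2mn+m',$$
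where $m'$ is the number of clauses. A tree has fewer than $n$ edges, so $\omega$ compares the four counts $|T\cap E_i|$ lexicographically.

Suppose $T\supseteq E_0$. By (G1) and acyclicity, $T$ has at most one of $f,f'$ at each switch. If it has one at each switch, then the ports of $u_i$ and $b_i$ are connected. The other ends of $e$ and $e'$ are connected to the path of anchors, so $T$ has at most one of $e,e'$ at each switch. If it also has one of these at each switch, then the switch end of every $g$-link is connected to the anchors. Hence $T$ has at most one $g$-link at each clause.

This proves $\omega(T)\le\tau$. Equality holds exactly when $T\supseteq E_0$ and all these bounds are attained. Part (b) follows.

For (a), call a switch on if its $e$-link is in $T$, and off if its $e'$-link is in $T$. By conflicts 1 and 2, at most $d$ of the $2d$ switches of a variable are on, and at most $d$ are off. Equality must hold at every arm, so on and off switches alternate.

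By conflict 3, an off switch does not use $f$, and so it uses $f'$. By conflict 4, it then does not use $g$. The $g$-link that $T$ has at each clause therefore comes from an on switch, which represents a true literal. ∎

## 3. FINDING A GADGET

Call a family of patterns *$k$-admissible* if it is closed under taking subsets, contains all tame patterns, and contains only patterns of maximum degree at most $k$.

**LEMMA 3.1.** *For every $k$ there are $w$ and $s$ such that every $k$-admissible family on $w$ blocks with $s$ ports each has a gadget.*

It is easier to work with infinitely many blocks. Index the blocks by $\mathbb Q$ and give each the ports $0,1,2,\dots$. A family is *invariant* if it is preserved by all increasing bijections of $\mathbb Q$. Every increasing map between finite subsets of $\mathbb Q$ extends to such a bijection.

**LEMMA 3.2.** *Every invariant $k$-admissible family has a gadget.*

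We first show that the infinite statement implies the finite one.

**Proof of Lemma 3.1.** Suppose that no $w,s$ work. Given $h$, take a $k$-admissible family without a gadget, with $h$ ports per block and sufficiently many ordered blocks. Color each set of at most $h$ blocks by the family induced on it, with the blocks numbered in increasing order. Ramsey's theorem gives $h$ blocks on which membership of a pattern depends only on its order type. Let $\mathcal C_h$ be the restriction to these blocks.

There are countably many order types of patterns. Pass to a subsequence along which membership of each type in $\mathcal C_h$ is eventually constant. The limit is an invariant $k$-admissible family on $\mathbb Q$, which has a gadget by Lemma 3.2. A gadget involves finitely many blocks, ports and membership conditions. It therefore occurs in some $\mathcal C_h$, a contradiction. ∎

### 3.1 Robust patterns

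Fix an invariant $k$-admissible family $\mathcal C$. Let $V(Y)$ be the set of blocks touched by a pattern $Y$.

Let $W$ be a finite set of blocks and $r\ge1$. An *$r$-growth on $W$* is a pattern built in finitely many steps, possibly none. Initially the blocks of $W$ are present. Each step adds a new block $d$ and a link $(c,y)(d,0)$. Here $c$ is present, $y\ge1$, and the port $(c,y)$ was not used in an earlier step. If $c\in W$, we also require $y\ge r$.

A pattern $Y$ is *robust* if, for some $r$, we have $Y\cup E\in\mathcal C$ for every $r$-growth $E$ on $V(Y)$. Robust patterns belong to $\mathcal C$, and robustness is invariant. A single link from an anchor to port $0$ of another block is robust, because adding a growth to it gives a tame pattern.

**CLAIM 3.3.**

*(a) If $Y$ is robust and $c\in V(Y)$, then $Y\cup\{(c,y)(d,0)\}$ is robust for all large $y$ and all $d\notin V(Y)$.*

*(b) If $Y$ is not robust, then for every $r$ there is an $r$-growth $E$ on $V(Y)$ with $Y\cup E\notin\mathcal C$. Its new blocks can be chosen to avoid any given finite set.*

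**PROOF.** For (a), let $r$ witness the robustness of $Y$, and let $y\ge r$. The new link, followed by any $(y+1)$-growth on $V(Y)\cup\{d\}$, is an $r$-growth on $V(Y)$.

For (b), the growth exists by definition. Moving its new blocks slightly preserves the order type of $Y\cup E$. ∎

### 3.2 A saturation argument

To *saturate* with links of a given form means to add such links one at a time, each to a new block $c$, for as long as this can be done while keeping the pattern robust. In each step of Figure 2 the added links share a vertex, so at most $k$ are added.

> **Saturation Procedure**
>
> 1. Start with a link $a_o(u,0)$, where $o\neq u$. Saturate with links $a_o(c,0)$. Call the result $Y_1$.
> 2. By Claim 3.3(a), add a link $(u,y)(b,0)$ with $b$ new and $y\ge1$. Saturate with links $(u,y)(c,0)$. Call the result $Y_2$.
> 3. Saturate with links $(c,y)(b,0)$. Call the result $Y_3$.
> 4. Let $I$ be an open interval containing $u$ and no other block of $Y_3$. By Claim 3.3(a), add a link $(b,y')(c,0)$ with $c\in I$ new and $y'\ge1$. Saturate with links $(b,y')(c,0)$, $c\in I$. Call the result $Y_4$.

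**Figure 2: Saturation Procedure**

**Proof of Lemma 3.2.** Among the blocks added in Step 4, let $v$ be one closest to $u$. We treat the case $u<v$, since the other case is its mirror image. Let $\Lambda_h$ be the set of blocks added in Step $h$, other than $o,u,b,v$.

No block of $Y_4$ lies between $u$ and $v$. We can therefore choose pairwise disjoint open intervals with rational endpoints: an interval $J\subseteq I$ containing $u$ and $v$, and an interval $J_c$ around every other block $c$ of $Y_4$.

A *placement* maps $u,v$ increasingly into $J$ and maps every other $c$ into $J_c$. Every placement extends to an increasing bijection of $\mathbb Q$ that maps $J$ onto itself. A *fresh copy* of $c$ means a point of $J_c$ not yet used in the construction below.

Choose $t<u_0<u_1<t'$ in $J$, and define preliminary parts.

- $A$ has fresh copies of $o$ and $\Lambda_1$, with the links of $Y_1$ among them.
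- $A'$ has fresh copies of $o,\Lambda_1,\Lambda_2$, and has $t$ in the role of $u$. It carries all links of $Y_2$ except $(u,y)(b,0)$.
- $Z_i$ has the block $u_i$, a fresh copy $b_i$ of $b$, and fresh copies of $\Lambda_3,\Lambda_4$. It carries the links of $Y_4$ between $b$ and $\Lambda_3\cup\Lambda_4$.
- $C$ has the single block $t'$.

Let $e_i$ join the anchor of the copy of $o$ in $A$ to $(u_i,0)$. Put
$$e_i'=(t,y)(b_i,0),\quad f_i=(u_i,y)(b_i,0),\quad f_i'=(b_i,y')(u_i,0),\quad g_i=(b_i,y')(t',0).$$
Then (G1) holds.

The first pattern in (G2) is contained in the image of $Y_4$ under a placement with $(u,v)\mapsto(u_i,t')$, where we place $\Lambda_2$ at its copies in $A'$. The second pattern is the image of $Y_4$ under a placement with $(u,v)\mapsto(t,u_i)$. For $i=0,1$ this gives four robust images of $Y_4$. Note that $u_i$ is the parent of $b_i$ in one image and its child in the other.

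Next, pattern $h$ of (G3) contains an image of $Y_h$ together with one more link of the form used in Step $h$:

| $h$ | image of $Y_h$ | extra link | its new block |
|---|---|---|---|
| 1 | $u\mapsto u_0$ | $e_1$ | $u_1$ |
| 2 | $(u,b)\mapsto(t,b_0)$ | $e_1'$ | $b_1$ |
| 3 | $(u,b)\mapsto(t,b_i)$ | $f_i$ | $u_i$ |
| 4 | $(u,b,v)\mapsto(t,b_i,u_i)$ | $g_i$ | $t'$ |

The table describes six patterns, and none is robust. Indeed, pulling a robust one back along the increasing bijection would allow Step $h$ to continue. For $h=4$ we use that the preimage of $t'$ lies in $J\subseteq I$.

It remains to turn failure of robustness into failure of membership. Let $r$ witness the robustness of all four images of $Y_4$. Apply Claim 3.3(b) to the six patterns in turn. Each time, use a threshold larger than $r$ and than all port numbers used so far, and avoid all blocks used so far.

The union of the six growths is an $r$-growth on the blocks of the preliminary parts. Each new block descends from exactly one preliminary block. Add the new block, with the link that introduced it, to the part containing that ancestor.

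Every pattern in (G3) now contains a pattern outside $\mathcal C$, so (G3) holds. For each of the four robust images $Y$, the links descending from $V(Y)$ form an $r$-growth on $V(Y)$. Their union with $Y$ belongs to $\mathcal C$ and contains the corresponding pattern of (G2). Thus (G2) holds, and (G1) is unaffected. ∎

## 4. A LOWER BOUND FOR INTEGRAL RELAXATIONS

Fix $k$, and take $w,s$ from Lemma 3.1. We state the key lemma for a chain of ranges, as Section 5 needs this form.

**LEMMA 4.1.** *There is an integer $\gamma=\gamma(k)\ge2$ with the following property. Let $\varphi$ be a formula of size $m$, let $n\ge m^\gamma$, and let $R_0\subseteq\dots\subseteq R_n$ be $k$-ranges. Then there are a gadget, a copy of the resulting $H_\varphi$ in $K_n$, an edge set $E^*$, and an index $j<n$ such that:*

*(a) no tree of $R_{j+1}$ contains both $F\cup E^*$ and a conflict;*

*(b) every tiling, together with $F\cup E^*$, is contained in a tree of $R_j$.*

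We prove the lemma in Section 4.2, after deriving the lower bound from it.

**THEOREM 4.2.** *Let $\varphi$ be a formula of size $m$, let $n\ge m^{\gamma(k)}$, and let $R$ be a $k$-range. Then the convex hull of the satisfying assignments of $\varphi$ is a coordinate projection of a face of $P(R)$.*

**PROOF.** Apply Lemma 4.1 with all $R_j=R$, and then Lemma 2.2. The inequality $\omega\cdot x\le\tau$ is valid for $P(R)$. By part (a) of the two lemmas, every tree of $R$ attaining equality has a satisfying assignment. By part (b), every satisfying assignment arises in this way. Project this face onto the coordinates $e_x$. ∎

**Proof of Theorem 1.2.** For $r\ge2$, let $\varphi_r$ express $y_{ij}=x_i\wedge x_j$ for all $1\le i<j\le r$, using the clauses
$$(\neg y_{ij}\vee x_i),\qquad(\neg y_{ij}\vee x_j),\qquad(y_{ij}\vee\neg x_i\vee\neg x_j).$$
Its size is $7\binom r2$. The convex hull of its satisfying assignments is affinely isomorphic to the correlation polytope $\mathrm{conv}\{xx^{\mathsf T}:x\in\{0,1\}^r\}$. That polytope has linear extension complexity $2^{\Omega(r)}$ [9] and semidefinite extension complexity $2^{\Omega(r^{2/13})}$ [14]. Neither quantity increases under taking faces or projections. Apply Theorem 4.2 with $r=\Theta(n^{1/(2\gamma)})$. ∎

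### 4.1 Separating free elements from blocked elements

A *complex* on a finite set $U$ is a family of subsets of $U$ that contains $\emptyset$ and is closed under taking subsets. For $X\subseteq U$, write $\mu(X)=|X|/|U|$. Let $X[M]$ be the random subset that keeps each element of $X$ independently with probability $M/|U|$. We say that $X$ is *$M$-free over $S$* in a complex $\mathcal D$ if
$$\Pr[\,S\cup X[M]\in\mathcal D\,]\ge3/4.$$

Our aim is to find $S$ such that nearly all elements that can be added to $S$ individually form a free set.

**LEMMA 4.3.** *For every $0<\varepsilon\le1/2$ there is an integer $\rho$ with the following property. Let $M\ge\max\{\rho,\log_2(|U|+1)\}$ be an integer with $M^\rho\le|U|$. Let $\mathcal D_0\subseteq\dots\subseteq\mathcal D_{M^\rho}$ be complexes on $U$, and let $X_0$ be $M^\rho$-free over $\emptyset$ in $\mathcal D_0$. Then there are $j<M^\rho$ and sets $S,X$ such that $X$ is $M$-free over $S$ in $\mathcal D_j$ and*
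$$X\subseteq X^+,\qquad\mu(X^+\setminus X)\le2\varepsilon,\qquad\mu(X_0\setminus X)\le\varepsilon,$$
*where $X^+=\{u:S\cup\{u\}\in\mathcal D_{j+1}\}$.*

We use the following container theorem.

**THEOREM 4.4** (Campos and Samotij [6, Theorem B]). *Let $\mathcal D$ be a complex on $U$, and let $0<p\le\delta<1$. There is a family of sets $S\subseteq U$, each of size at most $p|U|/\delta$, with one container $K=K(S)\subseteq U$ for each, such that the following hold. Every member of $\mathcal D$ lies in a container. For every $S$ in the family, the union of $S$ and a $p$-random subset of $K$ belongs to $\mathcal D$ with probability at least $(1-p)^{\delta|K\setminus S|}$.*

Suppose $|U|\ge8M^2$ and $M\ge\log_2(|U|+1)$. Take $p=M/|U|$ and $\delta=1/(8M)$. There are then at most $(|U|+1)^{8M^2}\le2^{8M^3}$ containers. Each container $K$ is $M$-free over its associated set, which we denote by $S_K$, because $(1-p)^{\delta|U|}\ge e^{-1/4}>3/4$.

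**CLAIM 4.5.** *Let $0<\eta\le\varepsilon$. Let $M\ge\log_2(|U|+1)$ be an integer that is sufficiently large in terms of $\eta$, with $M^{10}\le|U|$, and put $L=8M^3$. Let $\mathcal D_0\subseteq\dots\subseteq\mathcal D_{L+1}$ be complexes, and let $X$ be $M^{10}$-free over $S$ in $\mathcal D_0$. Then there are $j\le L$ and sets $S',X'$ such that $X'$ is $M$-free over $S'$ in $\mathcal D_j$, $\mu(X\setminus X')\le\eta$, and one of the following holds:*

*(a) $\mu(X'\setminus X)\ge\varepsilon/2$;*

*(b) fewer than $\varepsilon|U|$ elements $u\notin X$ satisfy $S'\cup\{u\}\in\mathcal D_{j+1}$.*

**PROOF.** Let $G_1,\dots,G_{L+1}$ be independent copies of $X[M^6]$, and put $S_i=S\cup G_1\cup\dots\cup G_i$. Since $(L+1)M^6\le M^{10}$, we have $S_{L+1}\in\mathcal D_0$ with probability at least $3/4$.

For each $0\le i\le L$ and each $Y\subseteq U$ with $|Y|\le L$ and $S_i\cup Y\in\mathcal D_{L-i}$, take containers for the complex
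$$\mathcal D(i,Y)=\{Z:S_i\cup Y\cup Z\in\mathcal D_{L-i}\}.$$
We choose them before exposing $G_{i+1}$. For each $i$ there are at most $(|U|+1)^L2^L\le2^{16M^4}$ of them.

A container $K$ with $\mu(X\setminus K)>\eta$ contains $G_{i+1}$ with probability at most $e^{-\eta M^6}$. For large $M$ we have $(L+1)2^{16M^4}e^{-\eta M^6}<1/2$. We can therefore fix an outcome in which $S_{L+1}\in\mathcal D_0$ and

$$\text{every container }K\supseteq G_{i+1}\text{ of any }\mathcal D(i,Y)\text{ has }\mu(X\setminus K)\le\eta.\tag{3}$$

For $0\le i\le L+1$, let $r_i$ be the largest $r\in\{0,\dots,L\}$ for which at least $(\varepsilon|U|)^r$ sequences $(u_1,\dots,u_r)\in(U\setminus X)^r$ satisfy
$$S_i\cup\{u_1,\dots,u_r\}\in\mathcal D_{L+1-i}.$$
The value $r=0$ always qualifies. As $i$ increases, $S_i$ grows and the complex shrinks, so $r_0\ge\dots\ge r_{L+1}$. Hence $r_i=r_{i+1}=r$ for some $i\le L$. Put $j=L-i$, and call the sequences counted by $r_{i+1}$ *good*. There are two cases.

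1. **$r=L$.** The entries of a good sequence, together with $G_{i+1}$, form a member of $\mathcal D(i,\emptyset)$. This complex has at most $2^L$ containers. Some container $K$ thus contains $G_{i+1}$ and the entries of at least $(\varepsilon|U|/2)^L$ good sequences. It follows that $|K\setminus X|\ge\varepsilon|U|/2$. Taking $X'=K$ and $S'=S_i\cup S_K$ gives (a).

2. **$r<L$.** Some good sequence, with set of entries $Y$, has fewer than $\varepsilon|U|$ elements $u\notin X$ with $S_i\cup Y\cup\{u\}\in\mathcal D_{j+1}$. Otherwise we would have $r_i>r$. Since the sequence is good, $G_{i+1}$ belongs to $\mathcal D(i,Y)$ and lies in one of its containers $K$. Taking $X'=K$ and $S'=S_i\cup Y\cup S_K$ gives (b).

In both cases $X'$ is $M$-free over $S'$ in $\mathcal D_j$, and (3) bounds $\mu(X\setminus X')$. ∎

**Proof of Lemma 4.3.** Put $t=\lceil4/\varepsilon\rceil+1$ and $\eta=\varepsilon/(4t)$. Take $\rho\ge10^t$ large enough that Claim 4.5 applies to all parameters at least $\rho$.

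Apply the claim repeatedly, using the parameter $M^{10^{t-h}}$ in round $h$. Each round starts from the sets and the complex produced by the previous one. The indices of the complexes used are at most $9tM^{3\cdot10^{t-1}}\le M^\rho$.

Outcome (a) increases the measure of the current set by at least $\varepsilon/2-\eta\ge\varepsilon/4$, so it cannot occur $t$ times. Stop at the first outcome (b), with sets $S,X$ and index $j$. Then $X$ is $M$-free over $S$ in $\mathcal D_j$, and
$$\mu(X_0\setminus X)\le t\eta=\varepsilon/4,\qquad\mu(X^+\setminus X)\le\varepsilon+\eta.$$

Finally, $X[M]$ avoids $X\setminus X^+$ with probability at least $3/4$. This probability is at most $e^{-M\mu(X\setminus X^+)}$, so $\mu(X\setminus X^+)\le1/M\le\varepsilon/2$. Replace $X$ by $X\cap X^+$. ∎

### 4.2 An embedding argument

We need two more tools. The first places a bounded degree hypergraph inside a dense set of tuples without favoring any location too much.

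**LEMMA 4.6.** *For all $w,\Delta$ and $0<\alpha\le1$ there is $\lambda$ with the following property. Let $\mathcal H$ be a hypergraph with at most $h$ vertices, where $h\ge2$, and with maximum degree at most $\Delta$. Suppose its vertices are colored by $[w]$ so that every hyperedge has exactly one vertex of each color. Let $\Omega\subseteq[N]^w$ have size at least $\alpha N^w$.*

*Then there is a random map $\pi:V(\mathcal H)\to[N]$ that sends every hyperedge, ordered by color, into $\Omega$. Moreover, any $r$ distinct vertices take any $r$ prescribed values with probability at most $(h^\lambda/N)^r$.*

**PROOF.** Put $\beta_0=1$ and $\beta_i=\alpha\beta_{i-1}^{w\Delta}/(2h)$. Choose $z\in\Omega$ uniformly, and initially map every vertex of color $i$ to $z_i$. We then process the colors $i=1,\dots,w$ in order.

For a vertex $v$ of color $i$, let $O_v$ be the set of values for $v$ that keep all hyperedges at $v$ in $\Omega$. If some $|O_v|<\beta_iN$, abort. Otherwise choose each $\pi(v)$ independently and uniformly from $O_v$. Every hyperedge has only one vertex of color $i$, so all hyperedges stay in $\Omega$.

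The set $O_v$ contains $z_i$. It is determined by $z_{i+1},\dots,z_w$ and the values of $d\le w\Delta$ vertices of smaller color. The probability of reaching color $i$ with a specified $z$ and specified values at these $d$ vertices is at most $(\alpha N^w)^{-1}(\beta_{i-1}N)^{-d}$. At most $\beta_iN^{w+d}$ specifications have both $z_i\in O_v$ and $|O_v|<\beta_iN$. Thus $v$ causes an abort with probability at most $\beta_i/(\alpha\beta_{i-1}^{w\Delta})=1/(2h)$.

Condition on the event that no abort occurs, which has probability at least $1/2$. Any $r\ge1$ prescribed values then occur with probability at most $2(\beta_wN)^{-r}$. Finally, $2/\beta_w\le h^\lambda$ for some $\lambda$ depending only on $w,\Delta,\alpha$. ∎

The second tool is the expectation threshold theorem, in the following form.

**THEOREM 4.7** (Park and Pham [17]). *There is a constant $\kappa$ with the following property. Let $\mathcal F$ be a family of subsets of a finite set $X$, each of size at most $\ell$, where $\ell\ge2$. Suppose that a $p$-random subset of $X$ contains a member of $\mathcal F$ with probability less than $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and*
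$$\sum_{G\in\mathcal G}\Big(\frac{p}{\kappa\log\ell}\Big)^{|G|}\le\frac12.$$

**Proof of Lemma 4.1.** Let $\Pi$ be the finite set of all patterns on the blocks $[w]$ with $s$ ports each. Put $\varepsilon=1/(8|\Pi|)$ and $\alpha=2^{-|\Pi|-1}$. Take $\rho$ from Lemma 4.3, and take $\lambda$ from Lemma 4.6 with $\Delta=6$. These constants depend only on $k$. Put
$$U=[N]^w\times\Pi,\qquad M=\lfloor N^{1/(3\rho)}\rfloor,\qquad h=10wm.$$
If $\gamma$ is large and $n\ge m^\gamma$, then $M$ meets the numerical conditions of Lemma 4.3, $M^\rho\le n$, and
$$N\ge8w^2M^{2\rho},\qquad N\ge4h^{2\lambda+2},\qquad M\ge12\kappa|\Pi|\,m\,h^{\lambda w}\log(2m).\tag{4}$$

*Step 1: Fixing edges.* For $(z,Y)\in U$, let $Y(z)$ be the result of replacing each block $i$ in $Y$ by the block $z_i$. A subset of $U$ belongs to $\mathcal D_j$ if each of its tuples $z$ has distinct entries, and some tree of $R_j$ contains $F$ and all its patterns $Y(z)$. These families form a chain of complexes.

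Let $X_0$ consist of all $(z,Y)$ with $Y$ tame. The probability that an entry is repeated, within or between the tuples of $X_0[M^\rho]$, is at most $(M^\rho+M^{2\rho})w^2/N\le1/4$. Tame patterns on disjoint sets of blocks have a tame union, which extends with $F$ to a tree in $\mathcal T(n,3)\subseteq R_0$. Hence $X_0$ is $M^\rho$-free over $\emptyset$ in $\mathcal D_0$.

Apply Lemma 4.3 to obtain $j,S,X,X^+$. Let $E^*$ be the union of $Y(z)$ over $(z,Y)\in S$.

*Step 2: Choosing the gadget.* At most $3\varepsilon|U|=3N^w/8$ tuples occur in $(X_0\setminus X)\cup(X^+\setminus X)$. At most $N^w/8$ tuples have a repeated entry. For each remaining tuple $z$,
$$\mathcal C_z:=\{Y:(z,Y)\in X^+\}=\{Y:(z,Y)\in X\}.$$
The first description shows that $\mathcal C_z$ is closed under taking subsets and has degrees at most $k$. The second shows that it contains all tame patterns. So $\mathcal C_z$ is $k$-admissible.

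By the pigeonhole principle, a set $\Omega$ of at least $\alpha N^w$ of these tuples has a common family $\mathcal C_z=\mathcal C$. Take a gadget in $\mathcal C$ from Lemma 3.1 and build $H_\varphi$.

*Step 3: Placing the gadgets.* Color each block of $H_\varphi$ by the block of $[w]$ that it copies. A *window* is the set of blocks of one of the following:

- an arm and both its switches;
- an arm and one of its switches;
- an arm, one of its switches, and the clause part adjacent to that switch, if there is one.

The blocks of a window have distinct colors. There are at most $10m$ windows, and each block lies in at most six. Complete each window to all $w$ colors using dummy vertices of its own. This gives a hypergraph with at most $h$ vertices. Let $\pi$ be the random map of Lemma 4.6. By (4), it fails to be injective with probability at most $h^2N(h^\lambda/N)^2\le1/4$.

Each conflict lies in a window. Its image is therefore $Y(z)$ for some $z\in\Omega$ and $Y\notin\mathcal C$. Then $(z,Y)\notin X^+$, so no tree of $R_{j+1}$ contains $F\cup E^*\cup Y(z)$. Thus (a) holds for every injective outcome of $\pi$.

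*Step 4: Keeping all tilings.* Each tile occupies a window and copies some $Y\in\mathcal C$, so $\pi$ maps it to an element $(z,Y)$ of $X$. Let
$$\mathcal F=\{Z\subseteq X:|Z|\le2m,\ S\cup Z\notin\mathcal D_j\}.$$
Since $X$ is $M$-free over $S$, the set $X[M]$ contains a member of $\mathcal F$ with probability at most $1/4$. Theorem 4.7 gives a family $\mathcal G$ with
$$\sum_{G\in\mathcal G}q^{|G|}\le\frac12,\qquad q=\frac{M}{\kappa|\Pi|N^w\log(2m)}.$$
In particular, $\emptyset\notin\mathcal G$.

If (b) fails for a tiling, then the image of that tiling belongs to $\mathcal F$ and contains some $G\in\mathcal G$. This $G$ is the image of $|G|$ tiles whose completed windows are pairwise disjoint.

For a fixed $G$, there are at most $(6m)^{|G|}$ ways to assign such tiles to its elements. Each way prescribes the values of $\pi$ at $w|G|$ distinct vertices. By (4), the probability that (b) fails is at most
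$$\sum_{G\in\mathcal G}\Big(\frac{6m\,h^{\lambda w}}{N^w}\Big)^{|G|}\le\sum_{G\in\mathcal G}(q/2)^{|G|}\le\frac14.$$
Some outcome of $\pi$ is therefore injective and satisfies both (a) and (b). ∎

## 5. A LOWER BOUND FOR MONOTONE ALGORITHMS

A weakly monotone algorithm need not optimize over the set of all its outputs. However, when the costs are scaled up, it must do at least as well as every tree it returns on small costs. This is the reason for the chain in Lemma 4.1.

Consider an algorithm as in Theorem 1.3, and fix $n\ge8$. Let $R_j$ be the set of its outputs on integer costs in $[0,n^{6j}]$.

If $T\in\mathcal T(n,3)$ has cost zero and all other edges have cost one, then the optimum is zero, and the algorithm must return $T$. Hence $R_0\subseteq R_1\subseteq\cdots$ are $k$-ranges.

**LEMMA 5.1.** *Let $c$ have integer entries in $[0,8n^4]$, and let $T$ be the output on $n^{6j+1}c$. Then $T\in R_{j+1}$, and $c(T)\le c(T')$ for every $T'\in R_j$.*

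**PROOF.** The scaled costs are at most $8n^{6j+5}\le n^{6(j+1)}$, so $T\in R_{j+1}$. Let $T'$ be the output on costs $c'$ with entries in $[0,n^{6j}]$. By (2),
$$n^{6j+1}\big(c(T)-c(T')\big)\le c'(T)-c'(T')\le(n-1)n^{6j}.$$
The integer $c(T)-c(T')$ is therefore less than one. ∎

**Proof of Theorem 1.3.** We solve MAXIMUM CUT on graphs with $r\ge2$ vertices in polynomial time with advice.

Let $\varphi_r$ be the formula from the proof of Theorem 1.2, let $m$ be its size, and put $n=m^\gamma$. Apply Lemma 4.1 to $R_0,\dots,R_n$, and then Lemma 2.2. The advice consists of $j$, $\omega$, and the edges representing the variables. It depends only on $r$ and has polynomial length.

Given a graph $G$ on $[r]$, consider the linear function
$$\sum_{ab\in E(G)}(x_a+x_b-2y_{ab}).$$
On a satisfying assignment of $\varphi_r$, it equals the size of the cut defined by $x$. Place its coefficients on the edges representing the variables, and put zero on all other edges. The resulting vector $\theta$ has $\|\theta\|_1\le2r^2\le n$.

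Put $\psi=3n\omega+\theta$ and $c_e=7n^4-\psi_e$. These costs are integers in $[0,8n^4]$. Run the algorithm on $n^{6j+1}c$, whose entries have $O(n\log n)$ bits, and let $T$ be the output.

Let $\mathrm{OPT}$ be the maximum cut size. By Lemmas 4.1(b) and 2.2(b), some $T'\in R_j$ has $\psi(T')=3n\tau+\mathrm{OPT}$. All spanning trees have $n-1$ edges, so Lemma 5.1 gives $\psi(T)\ge3n\tau+\mathrm{OPT}$.

If $\omega(T)<\tau$, then $\psi(T)\le3n(\tau-1)+n<3n\tau$, which is impossible. Hence $\omega(T)=\tau$ and $\theta(T)\ge\mathrm{OPT}$. Since $T\in R_{j+1}$, Lemmas 4.1(a) and 2.2(a) show that its assignment satisfies $\varphi_r$. This assignment describes a maximum cut, and so $\mathrm{NP}\subseteq\mathrm{P/poly}$.

For the last assertion of the theorem, an exact optimizer over a $k$-range is weakly monotone and has cost ratio one for $B=3$. ∎

## 6. CONCLUDING REMARKS AND OPEN QUESTIONS

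With fractional vertices, one extra unit of degree suffices for a polynomial size relaxation of MBDST. For fixed $B\ge3$, we have shown that no constant number of extra units suffices for an integral one. Several questions remain.

1. Does Theorem 1.2 hold if $R$ is only required to contain all Hamiltonian paths? Our frame and our growths both use vertices of degree three.
2. How fast must $k$ grow with $n$ before a tractable $k$-range exists? The compactness argument in Lemma 3.1 gives no explicit rate.
3. Can a polytope with half-integral vertices and a polynomial size formulation replace $Q_B$ in (1), with constant degree violation?

Finally, condition (2) compares cost vectors that may differ on many edges. Theorem 1.3 makes no claim about the weaker condition in which only one edge changes its cost.
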